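# A Decidable Characterization of the Inclusions between Types of Class Preserving Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic, dual monotonic, conservative and many other types of language learning are defined by a constraint on successive hypotheses. Their learning powers have traditionally been compared pair by pair. We show that, for indexed families, this comparison can be carried out by an algorithm.

For any two constraints written in a quantifier–free language of sets, we characterize the inclusion of the resulting learning types by a game of bounded length whose winner is computable. The characterization holds for learning from informant, for learning from text when the first constraint excludes overgeneralization, and for all constraints when equivalence of hypotheses is decidable. It yields either an effective transformation of learners or a separating family of regular languages. For non–computable learners the problem is decidable for all constraints, since finitely many canonical families suffice as counterexamples. For computable learners from text, without further assumptions, it is undecidable.

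# 1. Introduction

In the model of Gold (1967), a learner receives more and more examples of an unknown language and has to converge to a correct description of it. One usually expects its intermediate hypotheses to be reasonable as well. Angluin (1980) required every mind change to be justified by the data. Jantke (1991) and Wiehagen (1991) required the hypotheses to improve monotonically. Zeugmann, Lange and Kapur (1992) characterized most of the monotonic and dual monotonic learning types in terms of finite tell–tale sets, aiming at a common framework for them.

Every new requirement raises the question of which other requirements can be met whenever this one can. The answers are commonly collected in diagrams of inclusions (cf. Lange, Zeugmann and Kapur (1996) and Berger et al. (2020) for indexed families, and Kötzing and Palenta (2016) and Aschenbach, Kötzing and Seidel (2018) for recursively enumerable languages). Each diagram treats a fixed list of requirements by individual simulations and diagonalizations. Logical implication between the requirements does not settle the matter. For example, a weak–monotonic learner need not be conservative, yet it can be replaced by a conservative one.

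We show that for indexed families these diagrams can be computed. We introduce a language of *constraints* that expresses all six monotonicity notions, conservativeness, cautiousness, decisiveness, bounds on mind changes, and their combinations. Our main result, Theorem 2, decides whether learnability under a constraint $\varphi$ implies learnability under a constraint $\psi$ in each of the following situations:

- The data are positive and negative.
- The data are positive, and $\varphi$ excludes overgeneralization.
- Equivalence of hypotheses is decidable.

In the first two situations, exact and class preserving learning have the same inclusions, although the learning types themselves may differ (cf. Lange and Zeugmann (1993)). Theorem 3 gives a decision procedure for non–computable learners. Theorem 4 shows that the assumptions of Theorem 2 cannot simply be dropped.

The closest earlier results concern parallel, team and probabilistic learning of functions. Kummer and Stephan (1994) and Ambainis et al. (1997) related inclusion problems to games, and Ambainis (2008) decided the probability hierarchy of Popperian finite learning. There the learning types are specified by success ratios or team structures. We know of no such procedure for constraints on the sequence of hypotheses.

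Several tools are borrowed. Viewing a diagonalization as a game goes back to Lachlan (1970). The positive occurrence of the data in our constraints is a syntactic counterpart of the delayability of Kötzing and Palenta (2016). Decidable theories were applied to tell–tales by Jain, Luo and Stephan (2012). The distinction between computational and topological separations was studied by Case and Kötzing (2016).

Section 2 contains the definitions. The theorems are proved in Section 3 and discussed in Section 4. Section 5 lists the references.

# 2. Preliminaries

We identify strings with the numbers in $\mathbb N=\{0,1,2,\dots\}$. In unary notation, the regular languages are then the ultimately periodic sets. The symbol $\subset$ denotes proper inclusion.

An *indexed family* $\mathcal L$ is a sequence of non–empty languages with uniformly decidable membership. A *class preserving space of hypotheses* for $\mathcal L$ is an indexed family $\mathcal G=(G_j)_{j\ge1}$ with the same range. All spaces below are class preserving. A space has *decidable equivalence* if $G_i=G_j$ is decidable, as is the case for one–one spaces.

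There are two *modes* $X$ of presentation. In mode $TXT$, a presentation of $L$ is an infinite sequence listing exactly the elements of $L$, labelled $+$. In mode $INF$, it lists all numbers, labelled $+$ or $-$ according to membership in $L$. We write $t_x$ for the initial segment of length $x$ of a presentation $t$.

A *sample* is a finite set of labelled numbers, with only positive labels in mode $TXT$. The sample contained in a finite data sequence $\sigma$ is $cont(\sigma)$. A language *fits* a sample if it agrees with all labels. Thus $\sigma$ extends to a presentation of every non–empty language that fits $cont(\sigma)$. By $A|m$ we denote the largest sample of numbers below $m$ that $A$ fits. If $m\le m'$, then $B$ fits $A|m$ iff $A|m\subseteq B|m'$.

**Definition 1. (Gold, 1967)** *An inductive inference machine (IIM) is an algorithm that, on a finite data sequence, outputs a number or declines to answer. It identifies $\mathcal L$ with respect to $\mathcal G$ iff, on every presentation of every $L\in\mathcal L$, it halts on all initial segments and almost always outputs one and the same $j$ with $G_j=L$.*

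**Definition 2.** *A term is built from the variables $H_1,\dots,H_k,L$ by $\cup$, $\cap$ and $\setminus$. A constraint of arity $k$ is built by $\wedge$ and $\vee$ from the atoms*

$$|\tau|\ge c,\qquad |\tau|<c,\qquad \tau\text{ is finite},\qquad \tau\text{ is infinite},\qquad |\tau\cap D_i|\ge c,$$

*where $\tau$ is a term, $c\in\mathbb N$ and $1\le i\le k$.*

We write $\varphi(d_1,H_1,\dots,d_k,H_k;L)$ for the statement obtained when $D_i$ is the set of numbers occurring in the sample $d_i$. Every constraint has the following properties.

(P1) If it is true, it remains true when the samples are enlarged.

(P2) Its truth is unaffected by injective renamings of numbers, and by numbers lying in none of the languages involved.

**Definition 3.** *An IIM $M$ $\varphi$–identifies $\mathcal L$ with respect to $\mathcal G$ iff it identifies $\mathcal L$ with respect to $\mathcal G$ and*

$$\varphi\bigl(cont(t_{x_1}),G_{M(t_{x_1})},\dots,cont(t_{x_k}),G_{M(t_{x_k})};L\bigr)$$

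*holds for every $L\in\mathcal L$, every presentation $t$ of $L$, and all times $x_1\le\dots\le x_k$ at which $M$ answers. We write $\mathcal L\in\varphi\text{-}X$ if this is possible in mode $X$ for some $\mathcal G$, and $\mathcal L\in E\varphi\text{-}X$ (exact learning) if it is possible for $\mathcal G=\mathcal L$.*

Since times may coincide, adding unused variables does not change the meaning of a constraint. We therefore assume that constraints being compared have the same arity.

Let $\mathit{ref}$ abbreviate $|(H_1\triangle L)\cap D_2|\ge1$. It says that the later data refute the earlier hypothesis. The usual requirements read as follows.

| Requirement | Constraint |
|---|---|
| strong–monotonic | $H_1\subseteq H_2$ |
| monotonic | $H_1\cap L\subseteq H_2$ |
| weak–monotonic | $\mathit{ref}\vee H_1\subseteq H_2$ |
| dual strong–monotonic | $H_2\subseteq H_1$ |
| dual monotonic | $H_2\setminus L\subseteq H_1$ |
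| dual weak–monotonic | $\mathit{ref}\vee H_2\subseteq H_1$ |
| conservative | $\mathit{ref}\vee H_1=H_2$ |
| cautious | not $H_2\subset H_1$ |
| decisive | $H_1\ne H_3\vee H_1=H_2$ |
| at most $b$ mind changes | $H_1=H_2\vee\dots\vee H_{b+1}=H_{b+2}$ |

Finite learning is the case $b=0$. Conservativeness and mind changes refer here to languages rather than indices. This gives the usual learning types, since a machine may keep its old index until it finds a number on which the new hypothesis differs.

A constraint *excludes overgeneralization* if no IIM obeying it while identifying a family from text ever outputs a proper superset of the target. Suppose that some $H\supset L$ is output. Then $L$ is output later, and continuing with a text for $H$ produces $H$ again. The sequence $H,L,H$ with target $H$ violates strong monotonicity, monotonicity, weak monotonicity, dual strong monotonicity, conservativeness, cautiousness and finiteness. Hence each of these excludes overgeneralization, and so does its conjunction with any other constraint.

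Besides the infinite Ramsey theorem, we use three known results.

**Proposition 1. (Büchi, 1962)** *The monadic second–order theory of $(\mathbb N,<)$ is decidable. For every satisfiable formula one can compute a satisfying assignment in which all sets are ultimately periodic.*

**Proposition 2. (Gold, 1967; Angluin, 1980; cf. Osherson, Stob and Weinstein, 1986)** *Suppose that learners need not be computable. Then every countable set $\mathcal L$ of non–empty languages is identifiable from informant. It is identifiable from text iff every $A\in\mathcal L$ has a finite subset $T(A)$ such that no $B\in\mathcal L$ satisfies $T(A)\subseteq B\subset A$.*

A *domino system* is a finite set of tiles with a horizontal and a vertical compatibility relation.

**Proposition 3. (Gurevich and Koryakov, 1972)** *No recursive set separates the domino systems that tile some finite torus from those that do not tile $\mathbb N\times\mathbb N$.*

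# 3. Characterization Theorems

We first describe the tell–tales needed to obey a given constraint. We then turn the comparison of two constraints into a game on these tell–tales. Throughout Sections 3.1 to 3.3 the mode $X$ is fixed, and all constraints have arity $k$.

## 3.1. The Characterization of Inference under an Arbitrary Constraint

A *list* is a finite or infinite sequence $(A_1,m_1),(A_2,m_2),\dots$ of languages and numbers with $m_1\le m_2\le\cdots$. A pair $(i,j)$ with $j\le i$ has *round* $i$, *language* $A_j$ and *sample* $A_j|m_i$. Intuitively, in round $i$ this sample is declared sufficient evidence for $A_j$. A *chain* is a finite sequence of pairs whose rounds are non–decreasing and whose samples are non–decreasing under inclusion.

**Definition 4.** *A list is $\varphi$–sound iff*

*(S1) every $A_i$ has an element below $m_i$, and if $j<i$ and $A_j|m_i=A_i|m_i$, then $A_j=A_i$;*

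*(S2) $\varphi(d_1,H_1,\dots,d_k,H_k;L)$ holds for every chain with samples $d_1,\dots,d_k$ and languages $H_1,\dots,H_k$, and for every language $L$ of the list that fits $d_k$.*

**Lemma 1.** *Let $(A_i,m_i)_i$ be $\varphi$–sound. Let $i_1\le i_2\le\cdots$ and $j_a\le i_a$ be indices of entries, and let $m'_1\le m'_2\le\cdots$ satisfy $m'_a\ge m_{i_a}$. Then $(A_{j_a},m'_a)_a$ is $\varphi$–sound. In particular, every sublist is $\varphi$–sound.*

*Proof.* Property (S1) is inherited, since $m'_b\ge m_{\max(j_a,j_b)}$ for $a\le b$. In a chain of the new list, replace every pair $(a,b)$ by $(i_a,j_b)$. This keeps the languages and shrinks the samples. Each language still fits the preceding sample, and the rounds do not decrease. Hence we obtain a chain of the old list, and (S2) follows from (P1).

q.e.d.

**Theorem 1.** *Let $\mathcal G$ be a space for $\mathcal L$ with decidable equivalence. Then $\mathcal L$ is $\varphi$–identifiable with respect to $\mathcal G$ if and only if*

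*(1) $\mathcal L$ is identifiable with respect to $\mathcal G$, and*

*(2) there is a recursive sequence $(\mu_i)_{i\ge1}$ such that $(G_i,\mu_i)_{i\ge1}$ is a $\varphi$–sound list.*

*Proof.* Necessity: Let $M$ $\varphi$–identify $\mathcal L$. Only (2) needs proof. Call a chain with samples $d_1,\dots,d_r$ and languages $H_1,\dots,H_r$ *realized* if there are data sequences $\sigma_1,\dots,\sigma_r$, each a prefix of the next, with $cont(\sigma_p)\subseteq d_p$ and $G_{M(\sigma_p)}=H_p$ for all $p$. This property is recursively enumerable. If $L\in\mathcal L$ fits $d_r$, then $\sigma_r$ extends to a presentation of $L$. By (P1), realized chains of length $k$ therefore satisfy (S2).

Call a chain *reduced* if consecutive languages differ. It suffices to realize the reduced chains, since a data sequence may be repeated. Under (S1), the samples of a reduced chain increase strictly within each round. Hence only finitely many reduced chains end in round $i$.

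Given $\mu_1,\dots,\mu_{i-1}$, search for a $\mu_i$ that is at least as large as these, satisfies (S1), and makes all reduced chains ending in round $i$ realized. We show that the search succeeds.

For all sufficiently large $m$, the choice $\mu_i=m$ satisfies (S1) and has the following property: if $j,j'\le i$ and $G_{j'}$ fits $G_j|m$, then $G_{j'}$ fits every sample that $G_j$ fits. A reduced chain ending in round $i$ then consists of a possibly empty, already realized chain of earlier rounds, followed by pairs with distinct languages $H_{q+1},\dots,H_r$. Here $H_{q+1}$ fits the last earlier sample, and each further language fits every sample that its predecessor fits.

This description allows finitely many possibilities, independently of $m$. For each of them, extend $\sigma_q$ along a presentation of $H_{q+1}$ until $M$ outputs an index of $H_{q+1}$. Continue in the same way with $H_{q+2},\dots,H_r$. Every sufficiently large $m$ exceeds all numbers used in these extensions and is therefore suitable.

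Sufficiency: Let $M_0$ identify $\mathcal L$ with respect to $\mathcal G$.

$M(t_x)=$ "If $M_0(t_x)$ is a number $j$, let $i$ be the largest number output by $M_0$ so far. Output $j$ if the part of $cont(t_x)$ below $\mu_i$ equals $G_j|\mu_i$. In all other cases, output nothing."

Since $i$ and $j$ converge, $M$ identifies $\mathcal L$. The pairs $(i,j)$ belonging to its outputs form a chain whose samples are contained in the respective data. By (S2) and (P1), $M$ obeys $\varphi$.

q.e.d.

## 3.2. The Characterization of Inclusions

Fix two constraints $\varphi$ and $\psi$. In the following game a challenger builds a family, one language per round. The numbers $m_i$ describe the tell–tales of its own $\varphi$–learner. A would–be $\psi$–learner replies with a number $n_i$, saying how much it wants to see before guessing the new language. The challenger may afterwards alter all languages from $n_i$ on.

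**Definition 5.** *A position of length $r$, $0\le r\le k$, is a sequence $P=(A_1,m_1,n_1),\dots,(A_r,m_r,n_r)$ with $m_1\le n_1\le m_2\le\dots\le n_r$. A challenge to $P$ is a $\varphi$–sound list $(B_1,m_1),\dots,(B_{r+1},m_{r+1})$ such that, if $r>0$,*

- *$m_{r+1}\ge n_r$,*
- *$B_i$ and $A_i$ agree below $n_r$ for all $i\le r$, and*
- *$B_{r+1}$ fits $B_r|n_r$.*

*The challenge is fatal iff, for some $1\le i_1\le\dots\le i_k\le r$, the statement*

$$\psi(B_{i_1}|n_{i_1},B_{i_1},\dots,B_{i_k}|n_{i_k},B_{i_k};B_{r+1})$$

*is false. A reply is a number $n_{r+1}\ge m_{r+1}$. For $r<k$ it leads to the position $(B_i,m_i,n_i)_{i\le r+1}$.*

*By downward recursion on $r$, a challenge is called winning iff it is fatal, or $r<k$ and no reply leads to a safe position. A position is safe iff there is no winning challenge to it.*

**Lemma 2.**

*(1) Safety of $P$ can be decided from $\varphi$, $\psi$, the numbers $m_i,n_i$, and the parts of the $A_i$ below $n_r$. If $P$ is not safe, one can compute from these data a winning challenge with ultimately periodic languages.*

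*(2) If a position $P'$ arises from a safe position $P$ by increasing some of the $n_i$, then $P'$ is safe.*

*Proof.* The definition of a challenge refers only to the stated finite data. Soundness of a list with at most $k+1$ entries is a finite conjunction of conditions expressible in monadic second–order logic over $(\mathbb N,<)$. Fatality is expressible too, and the recursion has bounded depth. Thus Proposition 1 yields (1).

For (2), use downward induction on $r$. Every challenge to $P'$ is a challenge to $P$. It is not fatal for $P$, so by (P1) it is not fatal for $P'$. If $r<k$, some reply leads from $P$ to a safe position. By induction, the same reply does so from $P'$.

q.e.d.

**Theorem 2.** *Let $\varphi$ and $\psi$ be constraints. Then the following assertions are equivalent, and their truth is decidable from $\varphi$, $\psi$ and $X$.*

*(1) The empty position is safe.*

*(2) Whenever an indexed family is $\varphi$–identifiable with respect to a space with decidable equivalence, it is $\psi$–identifiable with respect to that space.*

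*(3) Every one–one indexed family of ultimately periodic languages that belongs to $E\varphi\text{-}X$ belongs to $\psi\text{-}X$.*

*If $X=INF$, or if $\varphi$ excludes overgeneralization, they are also equivalent to each of the following.*

*(4) $E\varphi\text{-}X\subseteq E\psi\text{-}X$.*

*(5) $\varphi\text{-}X\subseteq\psi\text{-}X$.*

*Proof.* Assertion (1) is decidable by Lemma 2, and each of (2), (4) and (5) implies (3). It remains to show that (1) is necessary for (3) and sufficient for (2), (4) and (5).

Necessity: Suppose that the empty position is not safe. Let $(M_e,g_e)_{e\in\mathbb N}$ enumerate all pairs of an IIM and a binary partial recursive function. We regard $g_e$ as a candidate for the membership test of a space of hypotheses. Put $\iota_e(s)=2^e(2s+1)$. A number $h$ *matches $B$ below $m$* if, for all $s<m$, the value $g_e(h,\iota_e(s))$ is defined and equals the truth value of $s\in B$.

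For every $e$ we run a process that contributes finitely many subsets of $\iota_e(\mathbb N)$ to a family $\mathcal L$. At the start of round $r+1$, it holds a position of length $r$ that is not safe, hypotheses $h_1,\dots,h_r$, and a data sequence $\sigma_r$. Initially $r=0$ and $\sigma_0$ is empty. The round proceeds as follows.

(a) Compute a winning challenge $(B_i,m_i)_{i\le r+1}$ with ultimately periodic languages. Make $B_1,\dots,B_r$ the current values of the languages introduced so far.

(b) Wait until $h_i$ is found to match $B_i$ below $m_{r+1}$ for all $i\le r$.

(c) *Announce* the round, that is, publish $m_{r+1}$ and introduce $B_{r+1}$. If it differs from $B_1,\dots,B_r$, give it a new index in $\mathcal L$. If the challenge is fatal, stop.

(d) Search for an extension $\sigma_{r+1}$ of $\sigma_r$ such that $\iota_e(B_{r+1})$ fits $cont(\sigma_{r+1})$ and $h_{r+1}=M_e(\sigma_{r+1})$ matches $B_{r+1}$ below $m_{r+1}$. Choose $n_{r+1}\ge m_{r+1}$ larger than the number of steps spent so far in (b) and (d), and larger than every $s$ for which $\iota_e(s)$ occurs in $\sigma_{r+1}$. This reply leads to a position that is not safe. Start the next round.

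There are at most $k+1$ rounds. The index given to $B_i$ denotes the image under $\iota_e$ of its final value. By Lemma 1, the final values and the numbers $m_i$ of the announced rounds form a $\varphi$–sound list, even if the process waits forever in (b).

*Claim* 1. $\mathcal L$ is a one–one indexed family of ultimately periodic languages.

Every process announces its first round, and the indices are assigned by dovetailing. To decide whether $s$ belongs to the final value of $B_i$, run the process until $B_i$ is introduced. Continue until it stops or has spent $s+1$ further steps in (b) and (d). No later change affects $s$.

By (S1), equality of introduced languages is determined below the last announced bound, where nothing changes any more. Different processes use disjoint sets of numbers. Hence $\mathcal L$ is one–one.

*Claim* 2. $\mathcal L\in E\varphi\text{-}X$.

$M(t_x)=$ "If no positive example has appeared, output nothing. Otherwise, read off $e$, simulate process $e$ for $x$ steps of (b) and (d), and let $r$ be the last round announced. If the data concerning $\iota_e(0),\dots,\iota_e(m_r-1)$ form exactly the sample $\iota_e(B_j|m_r)$ for some $j\le r$, output the index of that language. Otherwise, output nothing."

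Eventually $r$ is constant and these data are complete. By (S1), $M$ then outputs the index of the target. The pairs $(r,j)$ belonging to its outputs form a chain. Thus $M$ obeys $\varphi$ by (S2), (P1) and (P2).

*Claim* 3. $\mathcal L\notin\psi\text{-}X$.

Suppose that $M_e$ $\psi$–identifies $\mathcal L$ with respect to a space $\mathcal G$ with membership test $g_e$. We use the following observation. If process $e$ announces exactly $r$ rounds, $i\le r$, and $h$ matches $B_i$ below $m_r$, then $G_h$ is the image of the final value of $B_i$. Indeed, $G_h$ meets $\iota_e(\mathbb N)$ and belongs to $\mathcal L$. It is therefore the image of some $B_l$ with $l\le r$, and (S1) gives $B_l=B_i$.

At the start of round $r+1$, every $h_i$ with $i\le r$ matches $B_i$ below $m_r$, by (b) and (d) of the preceding round. If the wait in (b) never ended, the observation would give $G_{h_i}=\iota_e(B_i)$ for the new values, and the wait would end after all.

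If the search in (d) never ended, $\iota_e(B_{r+1})$ would belong to $\mathcal L$. It fits $cont(\sigma_r)$, because $B_{r+1}$ fits $B_r|n_r$. Since $M_e$ identifies it, the search would succeed.

Hence the process stops with a fatal challenge in some round $r+1$. By (b) and the observation, $G_{h_i}=\iota_e(B_i)$ for all $i\le r$. The sequence $\sigma_r$ extends to a presentation of $\iota_e(B_{r+1})$. The part of $cont(\sigma_i)$ concerning $\iota_e(\mathbb N)$ is contained in $\iota_e(B_i|n_i)$. By fatality, (P1) and (P2), $M_e$ violates $\psi$ on this presentation. This proves the claim, and (3) fails.

Sufficiency: Suppose that the empty position is safe, and let $M$ $\varphi$–identify $\mathcal L$ with respect to $\mathcal G$. We construct an IIM $M'$ that $\psi$–identifies $\mathcal L$ with respect to the same space in each of two cases.

*Case* A. $\mathcal G$ has decidable equivalence. Here let $(\mu_i)$ be as in Theorem 1.

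*Case* B. $X=INF$, or $M$ never overgeneralizes.

The machine keeps a record $(G_{j_1},m_1,n_1),\dots,(G_{j_r},m_r,n_r)$, stored by indices. The record is initially empty and may become longer than $k$. Conditions on its last entry are omitted while it is empty.

$M'(t_x)=$ "If $M(t_x)$ is a number $j$, test whether there are $m,n$ with $n_r\le m\le n\le x$ satisfying (i) to (iii).

(i) In Case A: $j\ne j_r$, and $m\ge\mu_i$ for $i=\max\{j_1,\dots,j_r,j\}$.
In Case B: $G_j$ has an element below $m$, and there is a $y\le x$ such that $M(t_y)=j$, $cont(t_y)\subseteq G_j|m$, and $G_{j_r}$ does not fit $cont(t_y)$.

(ii) After appending $(G_j,m,n)$, every subsequence of the record with at most $k$ entries is a safe position.

(iii) $G_j|n\subseteq cont(t_x)$.

If so, append the first such triple. In any event, output the last index of the record, if there is one."

By Lemma 2(1), $M'$ is an IIM. Fix a presentation $t$ of some $L\in\mathcal L$.

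*Claim* 4. Every list $(G_{j_a},m_a)_a$ whose entries successively satisfy (i) is $\varphi$–sound.

In Case A, apply Lemma 1 with $i_a=\max\{j_1,\dots,j_a\}$.

In Case B, let $y_a$ be the time witnessing (i) for entry $a$. Since $G_{j_a}$ fits $cont(t_{y_a})$ but not $cont(t_{y_{a+1}})$, these times increase. Moreover, for $a<b$, the language $G_{j_a}$ does not fit $G_{j_b}|m_b$. This gives (S1). It also shows that the languages of a chain come from entries $b_1\le\dots\le b_k$. The $p$th sample of the chain contains $cont(t_{y_{b_p}})$. If a language of the list fits the last sample, then $t_{y_{b_k}}$ extends to a presentation of it, and $M$ obeys $\varphi$ on that presentation. Now (P1) gives (S2).

*Claim* 5. $M'$ converges to an index of $L$.

Once $M$ has converged to $j^*$, only $j^*$ can be appended, and by (i) at most once. So the record becomes final. Suppose that it is then empty or ends in a language different from $L$.

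We first check that (i) holds for $j^*$ and some $m\ge n_r$ at all late times. This is clear in Case A. In Case B, the wrong hypothesis $G_{j_r}$ is eventually refuted by $t$. For text, this is because $G_{j_r}$ was output by $M$ and hence is not a proper superset of $L$.

Fix such an $m$. By (iii), $L$ fits all samples $G_{j_a}|n_a$. By Claim 4 and Lemma 1, adding $(L,m)$ to any subsequence of the record with fewer than $k$ entries yields a challenge to that subsequence. The subsequence is safe, so some reply leads to a safe position. By Lemma 2(2), one sufficiently large $n$ serves all these finitely many subsequences. Thus (ii) holds, and eventually so does (iii). The record would grow, a contradiction.

*Claim* 6. $M'$ obeys $\psi$.

The outputs at times $x_1\le\dots\le x_k$ come from a subsequence $P$ of the final record with at most $k$ entries. This position is safe. The final record ends in $(L,m_r,n_r)$. By Claim 4 and Lemma 1, adding $(L,n_r)$ to $P$ yields a challenge to $P$. It is not fatal. Hence $\psi$ holds for the outputs in question, with target $L$ and samples $G_{j_a}|n_a$. By (iii) and (P1), it holds for the actual data.

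Case A proves (2), and Case B proves (4) and (5).

q.e.d.

Two known results illustrate the game in mode $TXT$. Let $\psi$ be conservativeness.

First let $\varphi$ be always true. The challenger plays $(\{0\},1)$ and receives a reply $n_1$. It changes the first language to $\{0,n_1\}$ and adds $(\{0\},n_1+1)$. Repeating $\{0\}$ in the next round is fatal. This gives Angluin's (1980) separation of conservative learning from learning in the limit, for arbitrary class preserving spaces.

Next let $\varphi$ be monotonicity. Suppose that $B_1$ fits $B_2|m_2$ in some play. Then (S2), with target $B_1$, gives $B_1\subseteq B_2$. The two languages thus agree below $m_2$, and (S1) gives $B_1=B_2$. No challenge is therefore fatal, and monotonic learners can be made conservative.

**Corollary 1.** *It is decidable whether a constraint $\psi$ restricts class preserving learning, that is, whether some indexed family identifiable in mode $X$ lies outside $\psi\text{-}X$.*

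*Proof.* Every indexed family has a space with decidable equivalence. For a finite range this is clear. For an infinite range, enumerate those indices whose language is found to differ from all languages with smaller indices. An IIM is translated to the new space by outputting, at time $x$, the least index that agrees with its current hypothesis below $x$. Now apply (1) to (3) of Theorem 2 with an always true $\varphi$.

q.e.d.

## 3.3. The Characterization of Inclusions for Non–Computable Learners

The challenger above exploits the fact that an IIM can inspect only a finite part of each language. We now ask which separations survive when learners are arbitrary functions and $\mathcal L$ is any countable set of non–empty languages. The resulting types are denoted by $\varphi\text{-}X^*$.

**Lemma 3.** *$\mathcal L\in\varphi\text{-}X^*$ if and only if*

*(T1) in mode $TXT$, $\mathcal L$ has sets $T(A)$ as in Proposition 2, and*

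*(T2) $\forall A_1\exists d_1\dots\forall A_k\exists d_k\forall A_{k+1}$: for all $i_1\le\dots\le i_k\le k$, $\varphi(d_{i_1},A_{i_1},\dots,d_{i_k},A_{i_k};A_{k+1})$ holds.*

*Here $d_0=\emptyset$, $A_i$ ranges over the members of $\mathcal L$ that fit $d_{i-1}$, and $d_i$ ranges over the samples containing $d_{i-1}$ that $A_i$ fits.*

*Proof.* Necessity: Proposition 2 gives (T1). For (T2), extend the current data sequence along a presentation of $A_i$ until the learner outputs $A_i$, and let $d_i$ be its content.

Sufficiency: Let $d_i=f(A_1,\dots,A_i)$ witness (T2), and take a learner provided by Proposition 2. Keep a record of languages, and always output its last entry. Append the current guess $A$ of that learner if it differs from the last entry, fits the data, and the data contain $f(\pi,A)$ for every subsequence $\pi$ of the record with fewer than $k$ entries. These values are defined, since inductively the data contain $f(\pi)$.

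The record eventually ends in the target $L$ and then stays unchanged. Any $k$ outputs come from a subsequence $\pi$ with at most $k$ entries. Apply (T2) to $\pi$ followed by copies of $L$, and use (P1).

q.e.d.

Fix numbers $p$ and $q$. A *name* is a pair $(b,u)$, where $1\le b\le p$ and $u$ is a strictly increasing $q$–tuple of numbers. A *scheme* consists of an equivalence relation on names and, for every strictly increasing tuple $v$ of length at most $k$, a non–empty set $A_v$ of equivalence classes. We require the following.

- Equivalence of $(b,u)$ and $(b',u')$ depends only on $b$, $b'$ and the order type of the concatenation $uu'$.
- Membership of the class of $(b,u)$ in $A_v$ depends only on $b$ and the order type of $uv$.

Numbering the classes injectively turns the sets $A_v$ into a *canonical family*. By Lemma 3 and (P2), the numbering is immaterial. For given $k,p,q$ there are finitely many schemes. They can be listed, since the admissibility of a table of order types is a first–order statement about $(\mathbb N,<)$.

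**Theorem 3.** *From $k,c\ge1$ one can compute a finite set of canonical families with the following property. For all constraints $\varphi,\psi$ of arity $k$ with constants at most $c$, we have $\varphi\text{-}X^*\subseteq\psi\text{-}X^*$ if and only if none of these families belongs to $\varphi\text{-}X^*\setminus\psi\text{-}X^*$. Moreover, this inclusion is decidable.*

*Proof.* For a canonical family, it suffices in (T1) and (T2) to consider the samples that contain all data about the classes having a name with entries below some bound. These samples exhaust the data, and larger samples are never worse. Moreover, a set of classes is infinite iff, for every bound, it contains a class without such a name. Thus (T1) and (T2) become first–order statements about $(\mathbb N,<)$ and are decidable. It remains to extract a canonical family, with computable $p$ and $q$, from any $\mathcal L\in\varphi\text{-}X^*\setminus\psi\text{-}X^*$.

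Let $T$ and $f$ witness (T1) and (T2) for $\varphi$. In mode $INF$, put $T(A)=\emptyset$. Since (T2) fails for $\psi$, the universal player has a winning strategy in that formula. Answer this strategy with samples $d_i=A_i|n_i$, where $n_1<\dots<n_k$. We obtain languages $A_v\in\mathcal L$ for all increasing tuples $v$ of length at most $k$. Here $A_{vn}$ fits $A_v|n$, and $\psi$ is violated in every resulting play.

For every sequence $v_1,\dots,v_{k+1}$ of such tuples, consider the following $2k+2$ sets:

- the languages $A_{v_1},\dots,A_{v_{k+1}}$;
- the set $T(A_{v_1})$;
- for each $i\le k$, the set of numbers occurring in $f(A_{v_1},\dots,A_{v_i})$, taken to be empty if this value is undefined.

They divide $\mathbb N$ into $2^{2k+2}$ cells. From each cell select its first $c$ elements and, for every $n$, its least element above $n$, as far as these exist.

A selection depends on at most $q=k(k+1)+1$ numerical parameters. Hence all selections are described by functions $w_1,\dots,w_p$ on increasing $q$–tuples $u$. There is one function for every way of reading $v_1,\dots,v_{k+1},n$ from the coordinates of $u$, every cell, and each of the $c+1$ kinds of selection. Its value is $0$ if the selected element does not exist. The number $p$ is computable from $k$ and $c$.

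Colour each increasing $2q$–tuple by the truth values of all statements $w_b(u)=w_{b'}(u')$ and $w_b(u)\in A_v$ about its subtuples. By Ramsey's theorem there is an infinite homogeneous set $I$. Let $W$ be the set of all $w_b(u)$ with entries of $u$ in $I$, and let $\mathcal K$ consist of the sets $A_v\cap W$ with entries of $v$ in $I$.

For tuples from $I$, intersecting a union of cells with $W$ preserves both its cardinality truncated at $c$ and its finiteness or infinity. In particular, the members of $\mathcal K$ are non–empty. Identifying $I$ with $\mathbb N$, we see that $\mathcal K$ is canonical.

The intersection also preserves inclusions between the languages, containment of the sets $T(A_v)$, fitting of the samples given by $f$, and all atoms of $\varphi$ in plays according to $f$. The restrictions of $T$ and $f$ to $W$ therefore witness $\mathcal K\in\varphi\text{-}X^*$.

Finally, the universal player still wins (T2) for $\psi$ over $\mathcal K$. When $A_v\cap W$ has been answered by $d$, it plays $A_{vn}\cap W$, where $n\in I$ exceeds the entries of $v$ and the numbers in $d$. Atoms without data keep their former truth values. A false atom $|\tau\cap D_i|\ge c'$ stays false. Thus $\psi$ is still violated, and $\mathcal K\notin\psi\text{-}X^*$.

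q.e.d.

## 3.4. The Undecidability of the General Problem for Text

Theorem 2 leaves out learners that overgeneralize and use a space with undecidable equivalence. Such a learner can reach one language along several routes, obtaining different indices with different guarantees. Whether one of these indices has all the guarantees required by $\psi$ can encode a tiling problem.

**Theorem 4.** *Given constraints $\varphi$ and $\psi$, it is undecidable whether $\varphi\text{-}TXT\subseteq\psi\text{-}TXT$. The same holds for exact learning.*

*Proof.* Let a domino system be given. Number the *labels* $(\text{tile},x,y)$, where $x,y\in\mathbb Z_3$, by $1,\dots,\ell$, and put $c=2\ell+7$. We use the following terms.

- A language is *small* if it has at most $c$ elements, and *large* otherwise.
- $A$ has label $\lambda$ if $|A|\in\{2\lambda+6,2\lambda+7\}$.
- $A$ and $B$ are *alike* if $|A\cap B|\ge4$.
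- $B$ is a *right neighbour* of $A$ if $|A\cap B|\ge2$ and they have labels $(\alpha,x,y)$ and $(\beta,x+1,y)$ for $A$ and $B$, respectively, where $\beta$ may stand to the right of $\alpha$. *Upper neighbours* are defined analogously.

For small languages, labels, likeness and neighbourhood are determined by the inequalities $|A\cap B|\ge p$ with even $p\le c$, where $A=B$ is allowed.

A hypothesis is *early* if it is output while only one number has been seen. An early hypothesis is *abandoned* if it is followed by an early hypothesis not alike to it. An early $A$ is *surrounded within $H$* if it has a right neighbour $A'$ and an upper neighbour $A''$, both abandoned and contained in $H$, such that some early hypothesis is an upper neighbour of $A'$ and a right neighbour of $A''$.

The constraint $\psi$ requires $A\cap L\subseteq H$ whenever $H$ is a large hypothesis and $A$ is surrounded within $H$. The constraint $\varphi$ is the conjunction of the following requirements.

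(F1) Every hypothesis contains a number seen so far. A large hypothesis is output only after more than $c$ numbers have been seen.

(F2) If $A,B$ are early and a large hypothesis is output on data $D$, then $|A\cap B|\ge p$ implies $|A\cap B\cap D|\ge p$ for all even $p\le c$.

(F3) Among the languages output early, each has at most one right and at most one upper neighbour.

(F4) Suppose that $E_1,E_2,E_3,H$ are output in this order, $E_1,E_2$ are early, $E_3$ is small, $H$ is large, and $E_1$ is alike to $E_3$ but not to $E_2$. Then $A\cap L\subseteq H$ for every early $A\ne E_3$.

These are constraints in the sense of Definition 2. Each speaks universally about boundedly many hypotheses, and an unspecified order is handled by a conjunction over all orders. Earliness occurs only in premises, so it contributes atoms $|L\cap D_i|\ge2$.

*Claim* 1. If the system does not tile $\mathbb N\times\mathbb N$, then $\varphi$–identifiability implies $\psi$–identifiability with respect to the same space.

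Let $M$ be a $\varphi$–learner and $t$ a text for $L$. The new learner copies $M$ while at most $c$ numbers have been seen. By (F1) these hypotheses are small, which settles the case of small $L$.

Let $L$ be large, and let $\sigma$ be the longest initial segment of $t$ containing only one number. From now on, "early" refers to the outputs on $\sigma$. The new learner waits until an output of $M$ is found to be large. By (F2), it then knows the labels, likeness and neighbourhood of the early hypotheses.

Call $j$ *admissible* if $M(\sigma\rho)=j$ for some finite sequence $\rho$ from $L$ such that every early $A$ satisfies one of the following conditions.

(a) $A$ is not surrounded within $G_j$.

(b) On $\sigma\rho$, the machine $M$ outputs $E_1,E_2,E_3$ as in (F4), where $E_3$ is output while at most $c$ numbers have been seen, and $E_3\ne A$.

Both conditions are recursively enumerable. For (a), one has to find an element of $(A'\cup A'')\setminus G_j$ for each of finitely many known pairs $A',A''$. Thus the admissible indices can be enumerated while reading $t$. By (F4), applied to a text for $L$ extending $\sigma\rho$, each of them may be output without violating $\psi$.

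We show that some index of $L$ is admissible. Let $Z$ be the set of labelled, abandoned early hypotheses contained in $L$. If $Z$ is empty, nothing is surrounded within $L$, and the limit of $M$ on $t$ is admissible.

Suppose that $Z$ is non–empty. If all its members were surrounded within $L$, then by (F3) the right and upper neighbours would define commuting maps from $Z$ to $Z$. Iterating them would tile $\mathbb N\times\mathbb N$. So some $A_0\in Z$ is not surrounded within $L$. By (F1), $A_0$ is small and contains the number in $\sigma$. Extend $\sigma$ within $A_0$ until $M$ outputs $A_0$, and then within $L$ until it outputs an index $j$ of $L$. Now $A_0$ satisfies (a), and every other early language satisfies (b). Hence $j$ is admissible.

At time $x$, the new learner outputs the first admissible index enumerated so far that agrees below $x$ with the current hypothesis of $M$, if there is one. It converges to the first admissible index of $L$.

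*Claim* 2. If the system tiles a torus, then $E\varphi\text{-}TXT\not\subseteq\psi\text{-}TXT$.

Repeat the tiling so that both side lengths are multiples of three. Number the cells $1,\dots,n$, and label each by its tile and its coordinates modulo three. As in Theorem 2, we run one process for every pair $(M_e,g_e)$. We suppress $\iota_e$, and test membership in hypotheses by $g_e$. A *fresh* number exceeds $1$, all numbers used before, and the number of steps made so far. Since languages change only by receiving fresh numbers, the resulting family is indexed.

*Stage* 1. For $i=1,\dots,n+1$, introduce a language $A_i$ with value $\{0\}$. Extend the current data sequence by zeros until $M_e$ is found to output an $h_i$ whose language contains $0$ but none of $1,p_1,\dots,p_{i-1}$. If $i\le n$, put a fresh $p_i$ into $A_i$, and wait until $p_i$ is found in the language of $h_i$.

*Stage* 2. For each pair of adjacent cells $a,b$, put one fresh number into both $A_a$ and $A_b$. Add private fresh numbers until $|A_a|=2\lambda+6$, where $\lambda$ is the label of cell $a$. Let $C$ consist of all elements of the $A_i$, the number $1$, and $c$ fresh numbers. Introduce $C_1,\dots,C_n$, each with value $C$. Search for an extension of the data within $C$ on which $M_e$ outputs an $h$ whose language contains $C$.

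*Stage* 3. For every $a\le n$, put a fresh $z_a$ into $A_a$ and into every $C_b$ with $b\ne a$. Stop.

Suppose that $M_e$ identifies the family with respect to the space given by $g_e$. Every search ends, since otherwise $\{0\}$ or $C$ would belong to the family without being identified. Every wait ends too. Otherwise the process would contribute just $\{0,p_1\},\dots,\{0,p_i\}$, and $h_i$ would have to denote the last of these.

Hence Stage 3 is reached. By class preservation, each $h_i$ denotes $A_i$, and $h$ denotes some $C_a$. Continue the data to a text for $C_b$, where $b\ne a$. The hypotheses $A_1,\dots,A_n$ are abandoned, since they are followed by $A_{n+1}=\{0\}$. Thus $A_a$ is surrounded within $C_a$. But $z_a\in(A_a\cap C_b)\setminus C_a$, so $\psi$ is violated.

It remains to give an exact $\varphi$–learner. On data $D$ at time $x$, it simulates the relevant process for $x$ steps and applies the following rules. If none applies, it outputs nothing.

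1. If $D=\{0\}$, output the $A_i$ introduced last.
2. If $1\notin D$, and $D$ contains exactly one of the known numbers $p_i$, say $p_a$, output $A_a$.
3. Suppose that $C$ is defined and $C\subseteq D$. If Stage 3 is finished and $D=C_b$, output $C_b$. Otherwise output $C_a$, where $a$ is the value used earlier in rule 2, or $a=1$ if there is none.

At most one value $a$ is used in rule 2 on any text. The learner identifies the family whether or not the process stops, and (F1) and (F3) hold by construction. For (F2), note that $A_a\cap A_b\subseteq C$ for $a\ne b$, while $z_a$ only raises an even cardinality by one.

In the situation of (F4), we have $E_1=E_3=A_a$ for some $a$. Rule 1 never returns to an earlier hypothesis, so $E_3$ comes from rule 2. Therefore $H=C_a$, or $H=C_b=D$ after Stage 3. In the first case $H$ contains every $A_i$ with $i\ne a$. In the second case $H=L$, since the $C_b$ are then pairwise incomparable. So (F4) holds.

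The theorem follows from the two claims and Proposition 3.

q.e.d.

# 4. Conclusions and Open Problems

Within the range of Theorem 2, a single simulation proves all true inclusions, and a single diagonalization refutes all false ones. For constraints of arity $k$, the diagonalization needs at most $k+1$ regular languages per machine. Theorem 3 decides in addition whether a separation persists without computability. Theorem 4 shows that overgeneralization and undecidable equivalence, each harmless for decidability on its own, together make the general problem undecidable.

Several questions remain. First, let $\varphi$ be dual monotonicity or dual weak monotonicity, which permit overgeneralization. A negative answer of our procedure still yields a class preserving separation, but a positive answer for text is established only for spaces with decidable equivalence. We do not know whether the unrestricted problem is decidable for these two fixed constraints and variable $\psi$.

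Second, we have compared learning types with the same mode of presentation and class preserving spaces. Class comprising spaces, and inclusions of informant types in text types, are not covered.

Finally, our procedures rely on general decision methods, and we claim no useful bound on their running time. The complexity of the two decidable inclusion problems is open.
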